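\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\Com}{\mathcal{C}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Distributed Experts with Hidden Randomness:\\
$\widetilde\Theta(k\sqrt T)$ Messages against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed experts problem, each of $T$ queries arrives at one of $k$ sites, which selects one of $n$ experts and is the only node to observe the losses. This paper determines, up to logarithmic factors, how many messages are needed to match the regret of a centralized learner when the adversary reacts to past selections. A protocol is developed that attains regret $O(\sqrt{T\ln n})$ with $O(k\sqrt{T\ln n}\,\ln^4T)$ messages. Conversely, once $k$ exceeds a constant, regret $O(\sqrt T)$ is proved to require $\Omega(\min\{T,k\sqrt T\})$ messages, already for two experts. If the sites share a secret random string, the square-root dependence on $T$ persists even when the adversary reads every message. The protocol rests on a distributed rejection sampler in which a site influences the selections of other sites mostly by remaining silent.
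\end{abstract}

\section{Introduction}
Online services often spread their queries over many machines, each of which sees the outcome of its own decisions only. Kanade, Liu and Radunovi\'c \cite{KLR} modeled this situation as prediction with expert advice \cite{FS,CBL} over $k$ \emph{sites} connected to a \emph{coordinator}. Two solutions are immediate. Routing every observation through the coordinator gives the optimal regret $O(\sqrt{T\ln n})$ at the price of $2T$ messages. Letting the sites learn separately needs no messages, but raises the regret to $O(\sqrt{kT\ln n})$. The question is how much communication the optimal regret really requires. Since users react to the decisions of a service, it is important to answer this question for an \emph{adaptive} adversary, whose choices may depend on earlier selections.

Against an oblivious adversary, the algorithm of \cite{KLR} has regret $O(\ln n\sqrt{k^{5(1+\epsilon)/6}T})$ and sends $O(T/k^{\epsilon})$ messages, for $\epsilon\in(0,1/5)$ and $T\ge2k^{2.3}$. That work asks whether regret below $\sqrt{kT}$ is possible with $T^{1-\delta}f(k)$ messages, and whether it is possible with sublinear communication against an adaptive adversary. It also states a lower bound of about $T/k$ messages for an adversary that may record the selections, the communication pattern and the random bits used. Later work \cite{Jia,WZ} treats a model in which every loss is split among all servers, and its communication bounds are at least linear in $T$ when the regret is of order $\sqrt T$. Lazy algorithms \cite{KV,GVW} need few updates because they rarely change their expert. However, this makes their selections predictable, and few switches do not suffice for optimal regret against an adaptive adversary \cite{AT}.

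The present paper settles the problem for the standard adaptive adversary of online learning \cite[Ch.~4]{CBL}, which sees all past selections. The answer is $\min\{T,k\sqrt T\}$ messages, up to logarithmic factors. The upper bound is attained by a protocol called \textbf{h}edge with \textbf{v}eto \textbf{s}ampling (HVS). Its selections are statistically indistinguishable from fresh samples of a centralized learner, although the sites do not know the distribution from which they sample. The lower bound holds even for protocols with unbounded messages and secret shared randomness. Furthermore, a second implementation of HVS uses $\widetilde O(k^{3/2}\sqrt T)$ messages against an adversary that also reads all communication, and $\widetilde O(k\sqrt T)$ messages if the order of the sites is known in advance. Both questions of \cite{KLR} thus have a positive answer as long as the random bits stay hidden. No claim is made about an adversary that reads those bits.

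\section{Problem Statement and Preliminaries}
We use the site prediction model of \cite{KLR}. Write $[n]=\{1,\ldots,n\}$. At round $t\in[T]$, the adversary chooses a site $s_t\in[k]$ and a loss vector $\ell_t$. Site $s_t$ learns that it is active, selects an expert $I_t\in[n]$, and then observes $\ell_t$. The other nodes observe neither $s_t$ nor $\ell_t$. The sequence $(s_t)$ is called the \emph{schedule}.

Messages travel between a site and the coordinator, and can be exchanged both before and after the selection. An exchange consists of finitely many steps in which the nodes take turns. At its turn, a node sends one message or stays silent, depending on its observations and random bits. Only messages that are sent are counted. Let $\Com$ be their expected number, and define the regret as
\begin{equation}
\Reg=\E\Big[\sum_{t=1}^T\ell_t(I_t)-\min_{i\in[n]}\sum_{t=1}^T\ell_t(i)\Big].
\end{equation}
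Each message of our protocols holds $n+O(1)$ numbers, in line with \cite{KLR}.

The adversary knows the protocol. An \emph{adaptive} adversary chooses $(s_t,\ell_t)$ using $I_1,\ldots,I_{t-1}$ and its own randomness. An \emph{eavesdropping} adversary sees, in addition, the time, sender, receiver and content of every message of the earlier rounds. Neither has direct access to the random bits of the protocol.

For a distribution $p$ on $[n]$, vectors in $\mathbb R^n$ are viewed as random variables, with mean $\E_p$, variance $\Var_p$ and covariance $\Cov_p$. Products and functions of vectors are taken entrywise, and $\ip{\cdot}{\cdot}$ is the usual inner product.

\section{Distributed Learning with Veto Sampling}
HVS synchronizes the sites once per block of about $\sqrt T$ rounds. The distribution computed at a synchronization becomes stale when the losses in the block have a trend, and the protocol recovers this cost by betting on the trend. This section first treats trends that one site can detect alone, and then trends that are spread over many sites.

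Fix a learning rate $\eta\in[1/T,1]$ and let $\Lambda=\lceil20\ln T\rceil$. If $2000k\eta\Lambda^2>1$, HVS runs exponential weights with full communication. This has regret at most $\ln n/\eta+\eta T/8$ \cite{CBL} and costs $2T=O(k\eta T\Lambda^2)$ messages, which is within all bounds claimed below. Otherwise, let $M=2^J$ be the largest power of two not exceeding $1/(1000\eta\Lambda^2)$, and put $w=\lceil M/k\rceil$ and $\lambda=18J\eta$. Then
\begin{equation}\label{eq:par}
k<M\le T,\qquad 1\le J\le\Lambda,\qquad kw\le2M,\qquad \lambda\Lambda M\le\tfrac1{48},\qquad \eta M\le\tfrac1{96}.
\end{equation}
Time is divided into blocks of $M$ rounds. At the start of a block, the coordinator collects the cumulative loss vector $L$ and sends the distribution $p\propto e^{-\eta L}$ to all sites. Within the block, define
\begin{equation}
r_t(i)=\ip{p}{\ell_t}-\ell_t(i),\qquad\text{so that}\qquad |r_t(i)|\le1,\quad \E_pr_t=0 .
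\end{equation}

To balance the loads, the rounds of a block are assigned to $2k$ \emph{agents}. Site $s$ starts the block as agent $s$. When a site becomes active and its current agent has already served $w$ rounds, it obtains an unused agent from the coordinator. This happens at most $M/w\le k$ times. A site keeps answering for its former agents, and the coordinator holds the mail of unused ones. Thus every agent serves at most $w$ rounds.

\subsection{Local Filtering}
Fix an agent and an expert $i$. Let $y_1,y_2,\ldots$ be the values $r_t(i)$ at the rounds served by the agent, which are called its \emph{steps}. With $\gamma_l=\min\{1/2,\sqrt{\Lambda/l}\}$, define
\begin{equation}\label{eq:wealth}
W_h=2e^{-\Lambda}\sum_{a=1}^{w}\sum_{l=1}^{w}\sum_{\epsilon=\pm1}\ \prod_{h'=a}^{h}(1+\epsilon\gamma_ly_{h'}),
\end{equation}
where an empty product equals one. This is the total wealth of a family of small bettors, and $W_0=4w^2e^{-\Lambda}<1$. Expanding the last factor gives $W_h-W_{h-1}=\beta_hy_h$, where $\beta_h$ depends only on $y_1,\ldots,y_{h-1}$ and $|\beta_h|\le W_{h-1}/2$.

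Expert $i$ is \emph{flagged} at step $h$ if $W_{h'}\ge1$ for some $h'<h$. Suppose that round $t$ is step $h$. Let $f_t(i)=1$ if $i$ is flagged, and $f_t(i)=0$ otherwise. The local bet is
\begin{equation}\label{eq:bet}
u_t(i)=\begin{cases}\beta_h,& f_t(i)=0,\\[2pt] \dfrac1{2w}\displaystyle\sum_{h'<h,\ h'\text{ flagged}}y_{h'},& f_t(i)=1.\end{cases}
\end{equation}
The agent knows $f_t$ and $u_t$ before selecting, and $|u_t(i)|\le1/2$. The \emph{filtered} observation is $z_t=(1-f_t)r_t$. Lemma~\ref{lem:filter} shows that the filtered observations of an agent move no faster than a random walk, up to a logarithmic factor.

\subsection{Veto Sampling}
For each level $j\in\{0,\ldots,J-1\}$, partition the block into intervals of length $2^{j+1}$. Consider one interval. Let $m_v$ be the number of rounds in its first half that agent $v$ serves, and let $A_v$ be the sum of $z_t$ over these rounds. During the second half, the agents need independent samples from
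\begin{equation}\label{eq:pi}
\pi\propto p\,e^{\lambda A},\qquad A=\sum_{v=1}^{2k}A_v .
\end{equation}
No node knows $A$, and collecting it for every interval would be too expensive.

Each agent has a \emph{tape} of samples for the interval. The tape is a concatenation of \emph{pieces} of lengths $b=1,2,4,\ldots$, with $b\le\min\{w,2^j\}$. At its $h$-th round in the second half, the current entry of the agent is entry $h$. Hence the piece of length $b$ is \emph{opened} when $h=b$. Every piece is produced by an independent run of Algorithm~\ref{alg:veto}. There, agent $v$ scores a proposal $X\in[n]^b$ using
\begin{equation}\label{eq:score}
V_v(X)=\lambda\sum_{h=1}^b\big(A_v(X_h)-\E_pA_v\big),\qquad c_v=3\lambda\Lambda\sqrt{m_vb},
\end{equation}
and $\bar V_v$ denotes $V_v$ clipped to $[-c_v,c_v]$. The probability that nobody vetoes $X$ is proportional to $\prod_ve^{\bar V_v(X)}$. Apart from the clipping, this is the factor that turns $p^{\otimes b}$ into $\pi^{\otimes b}$.

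\begin{algorithm}[t]
\caption{Veto Sampling of One Piece}\label{alg:veto}
\begin{algorithmic}
\STATE \textbf{Input:} distribution $p$, length $b$, and $(A_v,m_v)$ held by agent $v$ for each $v\in[2k]$.
\FOR{$a=1,\ldots,\Lambda$}
\STATE Draw a proposal $X^a\sim p^{\otimes b}$ and independent standard exponential variables $\xi_{v,a}$, $v\in[2k]$.
\STATE Agent $v$ vetoes proposal $a$ if $\xi_{v,a}<c_v-\bar V_v(X^a)$.
\ENDFOR
\STATE \textbf{Output:} the first proposal without a veto, or $X^\Lambda$ if there is none.
\end{algorithmic}
\end{algorithm}

Put $\kappa=6\lambda\Lambda$. A veto requires $\xi_{v,a}<2c_v=\kappa\sqrt{m_vb}$, which is a rare event. This leads to two implementations. In both, agents reach one another through the coordinator.

\textbf{Private implementation.} The owner of a piece draws the proposals. If $m_v\ge b$, agent $v$ draws $\xi_{v,a}$ at the end of the first half, and \emph{pushes} $(A_v,m_v,\xi_{v,a})$ to the owner if $\xi_{v,a}<\kappa\sqrt{m_vb}$. To cover the case $m_v<b$, the owner draws its own variables $\xi_{v,a}$ for all $v$ when it opens the piece. It \emph{polls} $v$ for $(A_v,m_v)$ if $\xi_{v,a}<\kappa b$, and uses this variable only if $m_v<b$. An agent that neither pushes nor is polled cannot veto. Therefore, the owner computes the output of Algorithm~\ref{alg:veto} exactly.

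\textbf{Shared-key implementation.} The proposals are generated from a random string known to all sites. At the end of the first half, every agent evaluates all proposals for all pieces and reports only its vetoes to the respective owners. If the schedule is known in advance, pieces that will not be opened are skipped.

\subsection{The HVS Protocol}
Algorithm~\ref{alg:hvs} combines the local bets with the tapes. Level $j$ is used with probability
\begin{equation}\label{eq:alpha}
\alpha_j=\frac{2(2J-j)}{J(3J+1)},\qquad j=0,\ldots,J-1 .
\end{equation}
Rule (i) earns from the flagged observations, and rule (iii) earns from trends in the filtered ones. Rule (ii) cancels the bias that rule (iii) introduces by discarding flagged experts.

\begin{algorithm}[t]
\caption{HVS: Hedge with Veto Sampling}\label{alg:hvs}
\begin{algorithmic}
\FOR{each block}
\STATE The coordinator collects $L$ and sends $p\propto e^{-\eta L}$ to all sites. Agents and flags are reset.
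\FOR{each round $t$ of the block}
\STATE The active agent advances its tapes and follows one of three rules, each with probability $1/3$:
\STATE \quad (i) Draw $I_t$ from $p\,(1+u_t-\E_pu_t)$.
\STATE \quad (ii) Draw $I_t$ from $p\,(1+f_t-\E_pf_t)$.
\STATE \quad (iii) Draw a level $j$ from \eqref{eq:alpha}. If $t$ is in the second half of its level-$j$ interval, let $I$ be the current
\STATE \qquad\quad entry of that tape; otherwise draw $I\sim p$. Set $I_t=I$ if $f_t(I)=0$; otherwise draw $I_t\sim p$ afresh.
\STATE The agent observes $\ell_t$, stores $z_t$, and updates \eqref{eq:wealth} and \eqref{eq:bet}.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Comparison with earlier techniques.} The idea of paying for stale blocks with the gains of finer play is due to \cite{KLR}, where randomly chosen blocks are run with full communication. Acceptance by consensus of independent factors, together with the use of bounds on veto probabilities to avoid evaluating most factors, comes from Monte Carlo simulation \cite{MKK,KK}. Rejection sampling is also a standard way to simulate a channel with little communication \cite{HJMR}. The wealth \eqref{eq:wealth} follows betting strategies that lose almost nothing \cite{KP,OP}, and dyadic decompositions of prefix sums are familiar from private counting \cite{DNPR}. What is new here is the application of vetoes to whole pieces of future selections after filtering. A pair of agents then interacts at a rate proportional to $\sqrt{m_vb}$ instead of $m_vb$, which makes every level affordable.

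\subsection{Regret Analysis}
The guarantees are stated under the following conditions.\\
\textbf{(a1)} The losses lie in $[0,1]$, $n,T\ge2$, and every node knows $k$, $n$, $T$ and the index of the current round.\\
\textbf{(a2)} The adversary is adaptive, and the nodes have private random bits.\\
\textbf{(a3)} The adversary is eavesdropping, and the sites also share a random string that is hidden from it.

\begin{theorem}\label{th:upper}
Under (a1) and (a2), for every $\eta\in[1/T,1]$, the private implementation of HVS satisfies
\begin{equation}\label{eq:main}
\Reg\le\frac{\ln n}{\eta}+7\eta T+2,\qquad \Com=O(k\eta T\ln^4T).
\end{equation}
\end{theorem}

\begin{theorem}\label{th:eaves}
Under (a1) and (a3), for every $\eta\in[1/T,1]$, the shared-key implementation of HVS satisfies the regret bound in \eqref{eq:main} with $\Com=O(k^{3/2}\eta T\ln^4T)$. If the schedule is known in advance, then $\Com=O(k\eta T\ln^4T)$.
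\end{theorem}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:upper}.
\end{proof}

For $T\ge\ln n$, the choice $\eta=\sqrt{\ln n/T}$ in Theorem~\ref{th:upper} gives
\begin{equation}
\Reg\le8\sqrt{T\ln n}+2,\qquad \Com=O\big(k\sqrt{T\ln n}\,\ln^4T\big).
\end{equation}
The regret does not depend on $k$, and the communication is $o(T)$ when $T\gg k^2\ln n\ln^8T$. For shorter horizons, take $\eta=\min\{\sqrt{\ln n/T},\,1/(k\ln^5T)\}$. This gives $o(T)$ messages and regret $o(\sqrt{kT\ln n})$ whenever $k\to\infty$ and $T\gg k\ln n\ln^{10}T$.

\section{Communication Lower Bound}
This section shows that about $k$ messages every $\sqrt T$ rounds are unavoidable, even though the adversary cannot see when they are sent.

\begin{theorem}\label{th:lower}
There is an absolute constant $c$ with the following property. Assume (a1), and let $\sigma\ge1$ satisfy $\min\{k,\sqrt T\}\ge c\sigma^{22}$. For every protocol there is an adaptive adversary against which
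\begin{equation}
\Reg>\sigma\sqrt T\qquad\text{or}\qquad \Com\ge\frac{\min\{T,k\sqrt T\}}{c\,\sigma^{23}} .
\end{equation}
This holds even if messages have unbounded size, all nodes share a secret random string, and the schedule is known in advance.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The adversary spreads a trend of random sign thinly over many sites. At the same time, it plays against any bias that it can predict from the recent selections, and it suspends the trend once the predicted bias is large. A protocol therefore cannot recover the cost of many trends by betting heavily on a few of them. It has to learn something about the sign of a constant fraction of the trends, and each of these takes $\Omega(k)$ messages for constant $\sigma$.

Neither $c$ nor the powers of $\sigma$ have been optimized. For fixed $n$ and $\sigma$, Theorem~\ref{th:lower} matches the better of HVS and full communication up to the factor $\ln^4T$. Taking $\sigma$ of order $\sqrt{\ln n}$ shows that the bounds match up to a polylogarithmic factor in $nT$ for every $n$, provided that $k$ and $T$ exceed a polylogarithmic function of $n$. The same is true of Theorem~\ref{th:eaves} for known schedules.

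\section{Conclusion}
This paper showed that centralized regret against an adaptive adversary takes $\min\{T,k\sqrt T\}$ messages, up to logarithmic factors. The upper bound combines local filtering with a veto sampler, whose output is essentially independent of the vetoes cast. With a secret shared string, this independence also protects the protocol against eavesdropping. The exact logarithmic factors remain undetermined. For an eavesdropper that also controls the schedule, the exponent of $T$ is settled, but a factor $\sqrt k$ separates the two bounds.

\appendices
\section{Proof of Theorems \ref{th:upper} and \ref{th:eaves}}\label{app:upper}
It remains to treat the case in which \eqref{eq:par} holds. The first two lemmas are deterministic and apply to every schedule and loss sequence. The other two concern the sampler.

\begin{lemma}\label{lem:filter}
For every interval, agent $v$ and expert $i$, it holds that $|A_v(i)|\le2\sqrt{\Lambda m_v}$. Moreover, with sums taken over one block and $G=\sum_tf_tr_t$,
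\begin{equation}\label{eq:local}
\sum_tu_t(i)r_t(i)\ge\frac{G(i)^2}{16M}-2kW_0 .
\end{equation}
\end{lemma}
\begin{proof}
Fix $v$ and $i$. The unflagged steps form an initial segment $1,\ldots,h^*$. For $h\le h^*$ we have $W_{h-1}<1$, and hence $W_h\le3/2$. Consider a window $a,\ldots,h$ of unflagged steps, with length $l$ and sum $S$. All terms in \eqref{eq:wealth} are positive, so $\prod_{h'=a}^h(1\pm\gamma_ly_{h'})\le e^{\Lambda}$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, it follows that
\[
\gamma_l|S|\le\Lambda+\gamma_l^2l .
\]
If $l\ge4\Lambda$, this reads $|S|\le2\sqrt{\Lambda l}$. If $l<4\Lambda$, the same bound follows from $|S|\le l$. As $A_v(i)$ is the sum over such a window of length at most $m_v$, the first claim holds.

Let $G_v$ be the sum of $y_h$ over the flagged steps of agent $v$. By \eqref{eq:bet}, this agent contributes
\[
W_{h^*}-W_0+\frac1{4w}\Big(G_v^2-\sum_{h>h^*}y_h^2\Big)
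\]
to the left side of \eqref{eq:local}. If some step is flagged, then $W_{h^*}\ge1$, while the last sum is at most $w$. Otherwise $G_v=0$ and the last sum is empty. In both cases the contribution is at least $G_v^2/(4w)-W_0$. Finally, $\sum_vG_v^2\ge G(i)^2/(2k)$ and $kw\le2M$.
\end{proof}

Let $\pi_{j,t}$ be the distribution \eqref{eq:pi} of the level-$j$ interval containing $t$ if $t$ lies in its second half, and let $\pi_{j,t}=p$ otherwise. Let $q_t$ be the distribution of $I_t$ in Algorithm~\ref{alg:hvs} when $I$ in rule (iii) is replaced by a fresh sample from $\pi_{j,t}$. Note that $q_t$ is a function of $s_1,\ldots,s_t$ and $\ell_1,\ldots,\ell_{t-1}$.

\begin{lemma}\label{lem:path}
It holds that $\sum_{t=1}^T\ip{q_t}{\ell_t}-\min_i\sum_{t=1}^T\ell_t(i)\le\ln n/\eta+7\eta T+1$.
\end{lemma}
\begin{proof}
Pad the last block with rounds of zero loss, and consider one block. Since $\E_pr_t=0$, the mean of $r_t(I_t)$ equals $\E_p[u_tr_t]$ under rule (i). It equals $\E_p[f_tr_t]=-\ip{p}{z_t}$ under rule (ii), and $\ip{\pi_{j,t}}{z_t}$ under rule (iii) with level $j$. Thus
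\begin{equation}\label{eq:split}
\ip{q_t}{r_t}=\frac13\E_p[u_tr_t]+\frac13\sum_{j=0}^{J-1}\alpha_j\ip{\pi_{j,t}-p}{z_t}.
\end{equation}

Take a level-$j$ interval, and let $A$ and $B$ be the sums of $z_t$ over its two halves. Put $\varphi(x)=e^{\lambda x}/\E_pe^{\lambda A}$. The sum of $\ip{\pi_{j,t}-p}{z_t}$ over the interval equals $\Cov_p(\varphi(A),B)$. The entries of $A$ lie in $[-M/2,M/2]$, and on this range $e^{-\lambda M}\le\varphi\le e^{\lambda M}$. Hence $\varphi(x)-\lambda x$ is Lipschitz there with constant $\lambda(e^{\lambda M}-1)\le2\lambda^2M$, which gives $\Var_p(\varphi(A)-\lambda A)\le(2\lambda^2M)^2\Var_pA$. By the Cauchy--Schwarz inequality,
\begin{align}
\Cov_p(\varphi(A),B)&\ge\lambda\Cov_p(A,B)-\lambda^2M(\Var_pA+\Var_pB)\nonumber\\
&\ge\frac\lambda2\Big[\Var_p(A+B)-\theta(\Var_pA+\Var_pB)\Big],\label{eq:cov}
\end{align}
where $\theta=1+1/(2J)\ge1+2\lambda M$ by \eqref{eq:par}.

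For $0\le j\le J$, partition the block into segments of length $2^j$, and let $Q_j$ be the sum over the segments of $\Var_p(\sum_{t\in\text{segment}}z_t)$. Then $Q_0\le M$. From \eqref{eq:alpha}, we have $\alpha_{j-1}\ge\theta\alpha_j$, $\alpha_{J-1}\ge2/(3J)$ and $\theta\alpha_0\le2/J$. Therefore, by \eqref{eq:cov}, the second term of \eqref{eq:split} sums over the block to at least
\begin{equation}\label{eq:tel}
\frac\lambda6\sum_{j=0}^{J-1}\alpha_j(Q_{j+1}-\theta Q_j)\ge\frac\lambda6\Big(\frac{2Q_J}{3J}-\frac{2M}{J}\Big)=2\eta Q_J-6\eta M .
\end{equation}
By \eqref{eq:local}, the first term sums to at least
\begin{equation}\label{eq:loc2}
\frac{\E_pG^2}{48M}-\frac{2kW_0}{3}\ge2\eta\Var_pG-\eta M,
\end{equation}
because $\eta M\le1/96$ and $2kW_0/3\le6MT^{-19}\le\eta M$. Let $R=\sum_tr_t=\sum_tz_t+G$. Then $\E_pR^2=\Var_pR\le2Q_J+2\Var_pG$. Adding \eqref{eq:tel} and \eqref{eq:loc2} yields
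\begin{equation}\label{eq:gain}
\sum_t\ip{q_t}{r_t}\ge\eta\E_pR^2-7\eta M .
\end{equation}

Now let $\Phi=\eta^{-1}\ln\sum_ie^{-\eta L(i)}$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and $\E_pR=0$, its change over the block is
\[
\Delta\Phi=-\sum_t\ip{p}{\ell_t}+\frac1\eta\ln\E_pe^{\eta R}\le-\sum_t\ip{p}{\ell_t}+\eta\E_pR^2 .
\]
Since $\ip{q_t}{\ell_t}=\ip{p}{\ell_t}-\ip{q_t}{r_t}$, inequality \eqref{eq:gain} gives $\sum_t\ip{q_t}{\ell_t}\le-\Delta\Phi+7\eta M$. Initially $\Phi=\ln n/\eta$, and at the end $-\Phi\le\min_iL(i)$. The blocks have total length at most $T+M$, and $7\eta M\le1$. Summing over the blocks proves the lemma.
\end{proof}

The \emph{veto table} of a run of Algorithm~\ref{alg:veto} is the set of pairs $(v,a)$ such that $v$ vetoes proposal $a$.

\begin{lemma}\label{lem:sample}
Fix the input of a run of Algorithm~\ref{alg:veto} in HVS. The run can be coupled with a vector $X^*\sim\pi^{\otimes b}$ that is independent of the veto table, so that the output differs from $X^*$ with probability at most $4\sqrt k\,e^{-\Lambda/2}$.
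\end{lemma}
\begin{proof}
Since $m_v,b\le w$, \eqref{eq:par} gives $\sum_vc_v\le6\lambda\Lambda kw\le1/4$. A proposal $X$ receives no veto with probability $\exp(\sum_v(\bar V_v(X)-c_v))\ge e^{-1/2}$. Hence all proposals are vetoed with probability at most $(1-e^{-1/2})^\Lambda\le e^{-\Lambda/2}$. The $\Lambda$ attempts are independent. Consequently, given any table in which some proposal has no veto, the output has the law
\[
\nu(X)\propto p^{\otimes b}(X)\exp\Big(\sum_v\bar V_v(X)\Big),
\]
which does not depend on the table. It suffices to bound the total variation distance between $\nu$ and $\pi^{\otimes b}$ by $3\sqrt k\,e^{-\Lambda/2}$, and then to couple conditionally on the table.

Let $V=\sum_vV_v$, so that $\pi^{\otimes b}\propto p^{\otimes b}e^V$. Let $\mathcal B$ be the set of proposals with $|V_v|>c_v$ for some $v$. The two laws are proportional outside $\mathcal B$. Their distance is therefore at most $\max\{\nu(\mathcal B),\pi^{\otimes b}(\mathcal B)\}$.

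By Lemma~\ref{lem:filter}, under $p^{\otimes b}$ the score $V_v$ is a sum of $b$ independent centered terms, each with range at most $4\lambda\sqrt{\Lambda m_v}$. Hoeffding's inequality gives $p^{\otimes b}(|V_v|>c_v)\le2e^{-9\Lambda/8}$, so $p^{\otimes b}(\mathcal B)\le4ke^{-\Lambda}$. The density of $\nu$ with respect to $p^{\otimes b}$ is at most $e^{1/2}$, and thus $\nu(\mathcal B)\le8ke^{-\Lambda}\le1$. Each of the $b$ terms of $V$ has range at most $4\sum_vc_v/(3\sqrt{\Lambda b})\le1/(3\sqrt b)$. Under $p^{\otimes b}$, Hoeffding's lemma then gives $\E e^{2V}\le e^{1/18}\le2$, while $\E e^V\ge1$ by Jensen's inequality. Hence
\[
\pi^{\otimes b}(\mathcal B)\le\E[e^V\one_{\mathcal B}]\le\sqrt{8ke^{-\Lambda}} .
\]
Both masses are at most $3\sqrt k\,e^{-\Lambda/2}$, as required.
\end{proof}

\begin{lemma}\label{lem:msg}
The two implementations satisfy the bounds on $\Com$ in Theorems~\ref{th:upper} and~\ref{th:eaves}.
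\end{lemma}
\begin{proof}
Synchronization and the assignment of agents cost $O(k)$ messages per block, and $O(kT/M)=O(k\eta T\Lambda^2)$ in total. Each push, poll or reported veto costs at most four messages. We count them for one level-$j$ interval, using $\Pr(\xi<x)\le x$ and the fact that $\sum_{b\le x}\sqrt b\le4\sqrt x$ when $b$ ranges over the powers of two.

In the private implementation, the variables that trigger pushes are drawn after the loads $m_v$ are fixed. The expected number of pushes is thus at most
\[
2k\Lambda\sum_v\sum_{b\le m_v}\kappa\sqrt{m_vb}\le8k\Lambda\kappa\sum_vm_v\le8k\Lambda\kappa2^j .
\]
The variables that trigger polls are drawn when a piece is opened. Opening a piece of length $b$ therefore causes at most $2k\Lambda\kappa b$ polls in expectation. An agent that serves $m'_v$ rounds of the second half opens pieces of total length at most $2m'_v$. This gives at most $4k\Lambda\kappa2^j$ polls in expectation.

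In the shared-key implementation, the expected number of vetoes given the first half is at most
\[
\Lambda\kappa\Big(\sum_v\sqrt{m_v}\Big)\Big(\sum_{\text{pieces}}\sqrt b\Big).
\]
The first sum is at most $\sqrt{2k2^j}$. The second is at most $8k2^{j/2}$ in general, and at most $4\sum_v\sqrt{m'_v}\le4\sqrt{2k2^j}$ for a known schedule. The products are $O(k^{3/2}\Lambda\kappa2^j)$ and $O(k\Lambda\kappa2^j)$, respectively.

The sum of $2^j$ over all intervals of all levels and blocks is at most $JT$. Since $J\Lambda\kappa=108J^2\Lambda^2\eta=O(\eta\ln^4T)$, the lemma follows.
\end{proof}

We now combine the lemmas. The owner's random variables for a piece affect nothing before the piece is opened. We may therefore regard all pieces of an interval as generated at the end of its first half. Define an \emph{ideal run} in which the veto tables are generated as before, but every piece is replaced by the vector $X^*$ of Lemma~\ref{lem:sample}. There are at most $2T$ intervals, each with at most $2kw\le4T$ pieces. Couple the pieces one after another, and use the same remaining randomness in both runs. Under (a2), the adversary sees only the selections. Under (a3), it also sees the messages, which are functions of the schedule, the losses and the veto tables. In either case, the two runs have the same losses and selections except with probability
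\[
8T^2\cdot4\sqrt k\,e^{-\Lambda/2}\le32T^{-15/2}.
\]
The realized regret lies in $[-T,T]$, so the two expected regrets differ by at most $64T^{-13/2}\le1$.

In the ideal run, the entries of a new tape are independent samples from $\pi$, conditionally on the past and on the veto tables. An entry has no effect until it is read, and it is read at most once. It can thus be drawn at the moment of reading. It follows that $I_t$ has law $q_t$ given the adversary's view and its choice of $(s_t,\ell_t)$. Hence $\E\ell_t(I_t)=\E\ip{q_t}{\ell_t}$ in the ideal run, and Lemma~\ref{lem:path} gives the regret bound. Together with Lemma~\ref{lem:msg}, this proves Theorems~\ref{th:upper} and~\ref{th:eaves}. \qed

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
The notation of this appendix is independent of that used for HVS. Expert $1$ has loss $(1-g_t)/2$ and every other expert has loss $(1+g_t)/2$, where $g_t\in\{-1,0,1\}$. Put $a_t=1$ if $I_t=1$ and $a_t=-1$ otherwise. With $S_t=g_1+\cdots+g_t$,
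\begin{equation}\label{eq:reg2}
2\Reg=\E\Big[|S_T|-\sum_{t=1}^Ta_tg_t\Big].
\end{equation}

\textbf{Parameters and schedule.} Let $k_0=\min\{k,\sqrt T\}$, and set
\[
D=16\sigma\sqrt T,\quad N=\lceil2\cdot10^6\sigma^2\rceil,\quad d=\Big\lfloor\frac{k_0}{N^3}\Big\rfloor,\quad B=\Big\lfloor\frac{d}{16N^8}\Big\rfloor,\quad w=\Big\lfloor\frac{T}{10DN^2d}\Big\rfloor,\quad m=N^2dw .
\]
For large enough $c$, the hypothesis implies $k_0\ge32N^{11}$. Then $B\ge1$. Also $w\ge1$, because $N^2d\le\sqrt T/N\le T/(10D)$. Consequently,
\begin{equation}\label{eq:lpar}
B\ge\frac{k_0}{64N^{11}},\qquad \frac{T}{20D}\le m\le\frac{T}{10D},\qquad Nm\ge320D,\qquad N^3m\le T .
\end{equation}
There are $K=\lfloor T/(Nm)\rfloor$ blocks. A block consists of $N$ \emph{phases} of length $m$, and a phase consists of $N^2$ \emph{slots} of length $dw$. The $N^3$ slots of a block are assigned to disjoint \emph{teams} of $d$ sites, and each site of a team serves $w$ rounds of its slot. This fixes the schedule. After the last block, site $1$ is active and $g_t=0$. If a block ends with $|S_t|\ge D$, the adversary \emph{exits} and sets $g_t=0$ from then on.

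\textbf{The adversary within a block.} Consider a block that starts before the exit. Until the end of the proof of Lemma~\ref{lem:block}, all probabilities are conditional on the adversary's view at the start of this block. Let $b=S/D$, where $S$ is the current sum. The adversary draws a uniform sign $Y$, and its behavior in phases $r=1,\ldots,N$ is defined recursively.

Call a phase \emph{passive} if its $g_t$ are independent uniform signs. Let $P_r$, with expectation $\E_r$, be the law of the execution up to the end of phase $r$ when the earlier phases are played as already defined and phase $r$ is passive. Number the rounds of phase $r$ by $t=1,\ldots,m$. Its \emph{record} is $O_t=(g_u,a_u)_{u\le t}$, which includes neither $Y$ nor the earlier phases. Define
\[
\mu_t=\E_r[a_t-b\mid O_{t-1}],\qquad e_t=\operatorname{sign}(\mu_t)\in\{\pm1\},
\]
with $\mu_t=0$ on records of probability zero and $\operatorname{sign}(0)=1$. Put
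\[
X_t=\sum_{u\le t}g_u,\qquad X'_t=\sum_{u\le t}e_ug_u,\qquad U_t=\sum_{u\le t}|\mu_u|,\qquad H=8\sqrt m,\qquad \gamma=\frac1{20\sqrt m}.
\]
Let $\tau$ be the first $t$ at which $|X_t|\ge4\sqrt m$, $|X'_t|\ge4\sqrt m$, $U_t\ge H$, or $t=m$. All these quantities are fixed functions of the record, and $\{t\le\tau\}$ is determined by $O_{t-1}$. Let
\begin{equation}\label{eq:L}
L_t=1+\gamma\big(YX_{t\wedge\tau}-X'_{t\wedge\tau}\big)\in[1/2,3/2].
\end{equation}
In the actual phase $r$, the adversary draws $g_t\in\{\pm1\}$ with mean $\gamma\one\{t\le\tau\}(Y-e_t)/L_{t-1}$, using a fresh random variable. This requires only its own choices and the past selections. The realized sign has probability $L_t/(2L_{t-1})$. Therefore, the actual law up to the end of phase $r$ has density $L_m$ with respect to $P_r$.

The first lemma says that few speakers reveal little about the sum of a team, even when silence carries information. It is analogous to the bound on the correlation between a shallow decision tree and the sum of its inputs \cite{OS}.

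\begin{lemma}\label{lem:team}
Let $\zeta,x_1,\ldots,x_d$ be independent, with each $x_s$ uniform on $\{\pm1\}^w$, and let $Z$ be the sum of all entries of $x=(x_1,\ldots,x_d)$. Let $\Pi$ be a function of $(\zeta,x)$ that determines a set of at most $B$ indices, called speakers. Suppose that for each value of $\zeta$,
\begin{enumerate}
\item[(i)] the inputs $x$ that give any fixed value of $\Pi$ form a product set, and
\item[(ii)] two inputs that differ only in $x_s$ give the same $\Pi$ if $s$ is a speaker under neither.
\end{enumerate}
Then $|\E[ZF]|\le2\sqrt{dw}\,(B/d)^{1/4}$ for every function $F$ of $(\zeta,\Pi)$ with $|F|\le1$.
\end{lemma}
\begin{proof}
Let $z_s$ be the sum of the entries of $x_s$, and let $\hat z_s=\E[z_s\mid\zeta,\Pi]$. By (i), the $x_s$ are independent given $(\zeta,\Pi)$. Hence $\E[\hat z_s\hat z_{s'}]=\E[z_sz_{s'}]=0$ for $s\ne s'$, and $\hat z_s=\E[z_s\mid\zeta,\Pi,x_{-s}]$.

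Condition on $(\zeta,x_{-s})$. Let $\mathcal A$ be the event that $s$ is a speaker, and let $\delta$ be its probability. Since $\E z_s^4\le3w^2$,
\[
\E[\hat z_s^2\one_{\mathcal A}]\le\E[z_s^2\one_{\mathcal A}]\le w\sqrt{3\delta}.
\]
By (ii), $\hat z_s$ is constant on the complement of $\mathcal A$. If $\delta<1$, this gives
\[
\E[\hat z_s^2\one_{\mathcal A^c}]=\frac{\Cov(z_s,\one_{\mathcal A})^2}{1-\delta}\le w\delta .
\]
Thus the conditional mean of $\hat z_s^2$ is at most $3w\sqrt\delta$. There are at most $B$ speakers, so removing the conditioning and applying Jensen's inequality yields $\sum_s\E\hat z_s^2\le3dw\sqrt{B/d}$. Finally, $|\E[ZF]|=|\E[F\sum_s\hat z_s]|\le(\sum_s\E\hat z_s^2)^{1/2}$.
\end{proof}

Let $C$ be the expected number of messages in the block under the actual adversary, and put $\rho=1/10+2C/B$.

\begin{lemma}\label{lem:hide}
For every phase $r$ and every function $f$ of its record $O_m$ with $|f|\le1$, it holds that $|\E_r[Yf]|\le\rho$.
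\end{lemma}
\begin{proof}
Let $\mathcal F$ be the event that fewer than $B$ messages are sent between the start of the block and the end of phase $r$, and let $F=f\one_{\mathcal F}$. By \eqref{eq:L} and Markov's inequality, $P_r(\mathcal F^c)\le2C/B$. It remains to prove that $|\E_r[YF]|\le1/10$.

For $y\in\{\pm1\}^{r-1}$, let $\psi(y)$ be the mean of $F$ when each phase $q<r$ is played with $y_q$ in place of $Y$ and phase $r$ is passive. The functions $\mu_t$ and $\tau$ of each phase are left unchanged. Then
\[
\E_r[YF]=\tfrac12\big(\psi(1,\ldots,1)-\psi(-1,\ldots,-1)\big).
\]
Flip the signs one at a time. By \eqref{eq:L}, flipping $y_q$ changes $\psi$ by $2\gamma|\E^\circ[X_\tau F]|$ in absolute value. Here $X_\tau$ refers to phase $q$, and $\E^\circ$ refers to the execution in which phases $q$ and $r$ are passive and the others use their current signs.

Let $\tau'$ be $\tau$ rounded up to a multiple of $dw$, and let $Z_h$ be the sum of $g_t$ over slot $h$ of phase $q$. Then
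\begin{equation}\label{eq:round}
\E^\circ(X_{\tau'}-X_\tau)^2\le dw=\frac m{N^2},\qquad X_{\tau'}F=\sum_{h=1}^{N^2}Z_hF_h,\qquad F_h=F\,\one\{\tau>(h-1)dw\}.
\end{equation}
We apply Lemma~\ref{lem:team} to the team of slot $h$, with $x_s$ the signs given to its $s$-th site. Let $\zeta$ consist of the states of all nodes at the start of the block, all random bits of the protocol, and the adversary's random variables for the rounds of the block outside this slot. Let $\Pi$ be the time-stamped list of all messages of the block, cut off just after the $B$-th message or at the end of phase $r$, whichever comes first. The speakers are the team members that send a message in $\Pi$.

Phase $q$ is passive, and every other phase uses only its own record. The signs and selections of the team can therefore affect other nodes only through messages. In particular, up to the cut, the signs and selections at all sites outside the team are determined by $(\zeta,\Pi)$. Since $F$ vanishes when $\Pi$ contains $B$ messages, $F_h$ is a function of $(\zeta,\Pi)$. Given $\zeta$, an attainable list occurs exactly when each team member, supplied with its incoming messages from the list, produces its outgoing messages and silences up to the cut. This is a separate condition on each $x_s$, so (i) holds; it is the usual rectangle property \cite{KN}. A site that stays silent up to the cut under two inputs cannot make the two lists differ, so (ii) holds.

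Lemma~\ref{lem:team} and \eqref{eq:round}, together with $(B/d)^{1/4}\le1/(2N^2)$, give
\[
|\E^\circ[X_\tau F]|\le\frac{\sqrt m}{N}+N^2\cdot\frac{2\sqrt m}{N}\cdot\frac1{2N^2}=\frac{2\sqrt m}{N}.
\]
There are fewer than $N$ flips, and hence $|\E_r[YF]|\le N\gamma\cdot2\sqrt m/N=1/10$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\Psi_t=S_t^2/(2D)-\sum_{u\le t}a_ug_u$, where $t$ is the global round index. Over a block that starts before the exit, the expected increase of $\Psi$ is at least $N(1/10-2C/B)$.
\end{lemma}
\begin{proof}
Let $G$ be the sum of $g_t$ over the block, and let $\alpha=H/m$. We have $G^2/(2D)\ge\alpha YG-\alpha^2D/2$, and $\alpha^2D/2=32D/m\le N/10$ by \eqref{eq:lpar}. Therefore,
\begin{equation}\label{eq:inc}
\Delta\Psi=\frac{G^2}{2D}-\sum_t(a_t-b)g_t\ge\sum_t\phi_tg_t-\frac N{10},\qquad \phi_t=\alpha Y-(a_t-b).
\end{equation}
Consider phase $r$. Under $P_r$, the sign $g_t$ is uniform and independent of $(Y,O_{t-1},a_t)$. Moreover, $L_t-L_{t-1}=\gamma\one\{t\le\tau\}(Y-e_t)g_t$. The actual mean of $\phi_tg_t$ is thus
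\[
\E_r[L_t\phi_tg_t]=\gamma\E_r[\one\{t\le\tau\}(Y-e_t)\phi_t].
\]
Sum over the phase and use $\E_r[e_t(a_t-b)\mid O_{t-1}]=|\mu_t|$. The phase contributes
\begin{equation}\label{eq:phase}
\gamma\Big(\E_r[\alpha\tau+U_\tau]-\alpha\E_r\Big[Y\sum_{t\le\tau}e_t\Big]-\E_r\Big[Y\sum_{t\le\tau}\mu_t\Big]-\E_r\Big[Y\sum_{t\le\tau}(a_t-b-\mu_t)\Big]\Big).
\end{equation}

Under $P_r$, both $X$ and $X'$ are simple random walks. By Kolmogorov's inequality, with probability at least $7/8$ neither reaches absolute value $4\sqrt m$. On this event $\tau=m$ or $U_\tau\ge H$, so the first expectation in \eqref{eq:phase} is at least $7H/8$. By Lemma~\ref{lem:hide}, the second and third terms are at most $\alpha m\rho=H\rho$ and $(H+2)\rho\le5H\rho/4$ in absolute value. The sum in the last term is a stopped martingale whose increments have conditional variance at most one. That term is hence at most $\sqrt m=H/8$ in absolute value.

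Since $\gamma H=2/5$, expression \eqref{eq:phase} is at least $3/10-9\rho/10$. Summing over the $N$ phases and using \eqref{eq:inc}, we obtain
\[
\E\Delta\Psi\ge N\Big(\frac15-\frac{9\rho}{10}\Big)\ge N\Big(\frac1{10}-\frac{2C}{B}\Big).\qedhere
\]
\end{proof}

We now remove the conditioning and sum over the blocks. Let $\mathcal E$ be the event that the adversary exits. On its complement, all $K$ blocks are played. By \eqref{eq:lpar}, $NK\ge T/(2m)\ge5D$. Lemma~\ref{lem:block} therefore gives
\begin{equation}\label{eq:psi}
\E\Psi_T\ge\frac D2\Pr(\mathcal E^c)-\frac{2N\Com}{B}.
\end{equation}
According to \eqref{eq:reg2}, $2\Reg=\E\Psi_T+\E[\,|S_T|-S_T^2/(2D)]$. The last bracket is nonnegative on $\mathcal E^c$, where $|S_T|<D$. On $\mathcal E$, it equals
\[
\frac D2-\frac{(|S_T|-D)^2}{2D}\ge\frac D2-\frac{G_{\max}^2}{2D},
\]
where $G_{\max}$ is the largest absolute value of a block sum. By \eqref{eq:L}, the sum over one phase has fourth moment at most $\frac32\cdot3m^2$. By Minkowski's inequality, a block sum has fourth moment at most $\frac92N^4m^2$. Hence
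\[
\E G_{\max}^2\le\sqrt{\tfrac92KN^4m^2}\le3\sqrt{TN^3m}\le3T\le\frac{D^2}{2}.
\]
Combining these bounds with \eqref{eq:psi} yields
\[
2\Reg\ge\frac D4-\frac{2N\Com}{B}.
\]
If $\Reg\le\sigma\sqrt T=D/16$, it follows that
\[
\Com\ge\frac{DB}{16N}\ge\frac{\sigma k_0\sqrt T}{64N^{12}} .
\]
Since $N\le3\cdot10^6\sigma^2$ and $k_0\sqrt T=\min\{T,k\sqrt T\}$, this proves Theorem~\ref{th:lower}. \qed

\end{document}
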